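# Bayesian Federated Learning with Two Momenta: Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Averaging Hamiltonian Monte Carlo (FA-HMC), each client runs HMC on its own loss and a server averages the positions. Reaching Wasserstein error $\epsilon$ in dimension $d$ takes about $(d/\epsilon^2)^{1/2}$ communication rounds, and control variates have lowered the exponent to $1/3$. We ask how far it can be lowered by changing only the local sampler.

With one momentum vector and a large enough constant condition number, it cannot be lowered at all, whatever the integration times, partial refreshments and schedule. With two momentum vectors, steered along an explicit planar curve, $\widetilde O((d/\epsilon^2)^{1/4})$ rounds suffice under the original assumptions of FA-HMC. No control variates or client memory are needed. Finally, $1/4$ is the optimal exponent among time-homogeneous local samplers that preserve the local posterior and act on isotropic Gaussians as autoregressions with a non-random coefficient.

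*Keywords:* Hamiltonian Monte Carlo, federated averaging, client drift, communication complexity, lower bounds

## 1 Introduction

Bayesian federated learning aims to sample a posterior whose data are split among clients. Communication is usually much more expensive than local computation, so the cost of an algorithm is counted in communication rounds.

The simplest design follows Federated Averaging (McMahan et al., 2017). Each client starts from the server's position and runs a sampler for its own posterior, and the server averages the results. When the clients differ, they drift toward different targets and the average is biased.

Liang et al. (2024) analyzed this design with HMC as the local sampler. With a shared momentum they proved an upper bound of $\widetilde O(\sqrt d/\epsilon)$ rounds, and a matching lower bound for exact Hamiltonian flows with a short, constant integration time. They contrasted this with the $d^{1/4}$ rate of single-device HMC (Mangoubi and Vishnoi, 2018), and named the averaging design as one cause of the gap.

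Liang et al. (2026) asked how much of that gap can be closed. They reached $\widetilde O((d/\epsilon^2)^{1/3})$ rounds by exchanging gradients to form a control variate. Their theorem does not use Hessian smoothness, and they remark that this assumption would allow an improvement.

We show that plain averaging can close the whole gap, and that the obstacle lies in how the momentum is used. There are three results.

**(1) Two momenta give exponent $1/4$.** We construct a Hamiltonian local sampler that preserves the local posterior and cancels client drift using only the local loss. Averaging it takes $\widetilde O(1+(\delta^2d/\epsilon^2)^{1/4})$ rounds, where $\delta=O(1)$ measures heterogeneity. Without Hessian smoothness it still attains exponent $1/3$, with no control variates.

**(2) One momentum gives exponent $1/2$.** The bound $\Omega(\sqrt d/\epsilon)$ holds for every schedule of Hamiltonian flows and partial refreshments, including long and random trajectories. It also covers local underdamped Langevin diffusions started from a fresh momentum.

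**(3) Further changes to the local sampler do not help.** For a broad class of exact local samplers, with any number of auxiliary variables and any coupling between clients, $\Omega((d/\epsilon^2)^{1/4}\log(d/\epsilon^2))$ rounds are necessary.

The lower bounds concern the averaging of local samplers. They do not apply to a server that collects gradients and runs a single-device algorithm itself.

**Roadmap.** Section 2 introduces the dynamics, and Section 3 gives the algorithm and assumptions. Section 4 states the results, Section 5 works out a Gaussian example, and Section 6 lists open questions. Related work and all proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Problem Setup

There are $N$ clients with losses $f^{(c)}:\mathbb R^d\to\mathbb R$ and weights $w_c\ge0$ that sum to one. The target is $\pi\propto e^{-f}$, where $f=\sum_cw_cf^{(c)}$ has minimizer $\theta^*$.

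A *local sampler* is a randomized rule that maps a loss $F$ and a position $\theta$ to a new position. In round $r$, client $c$ applies it to $(f^{(c)},\theta_{r-1})$, and $\theta_r$ is the weighted average of the outputs. The clients may share a random seed. Different rounds use independent randomness. The law of $\theta_r$ is $\pi_r$.

Throughout, $0<\epsilon\le1$ and $\Lambda=\log(3d/\epsilon)$. The notation $\widetilde O$ hides powers of $\Lambda$. We write $|\cdot|$ for the norm in the plane, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, and $\mathbf 1$ for the all-ones vector.

### 2.2 Hamilton's Equations with Two Momenta

HMC draws $p\sim N(0,I_d)$ and solves $\dot x=p$, $\dot p=-\nabla F(x)$. We replace $p$ by a matrix $P\in\mathbb R^{d\times2}$ whose columns are independent standard Gaussian momenta.

Let $B:[0,\ell]\to\mathbb R^2$ be a piecewise $C^1$ curve of unit speed with $B_0=(0,0)$ and $B_\ell=(1,0)$. For a scale $h>0$, the *steered dynamics* are
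$$
\dot x_t=hP_t\dot B_t,\qquad \dot P_t=-h\nabla F(x_t)\dot B_t^\top,\qquad (x_0,P_0)=(\theta,P). \tag{1}
$$
At each instant, the combination $P_t\dot B_t$ of the two momenta drives the position and the orthogonal combination is frozen. Write $\Phi_F(\theta,P)=x_\ell$. A straight curve gives ordinary HMC with integration time $h$.

The vector field in (1) is divergence-free and conserves $F(x)+\frac12\|P\|_{\rm F}^2$. Hence, **for every curve, $\theta\sim e^{-F}$ implies $x_t\sim e^{-F}$ at all times.**

Integrating (1) twice gives
$$
x_t=\theta+hPB_t-h^2\int_0^tk(t,u)\nabla F(x_u)\,du,\qquad k(t,u)=\langle B_t-B_u,\dot B_u\rangle. \tag{2}
$$
Since $k(t,u)=-\frac12\partial_u|B_t-B_u|^2$, we have $\int_0^tk(t,u)\,du=\frac12|B_t|^2$. The kernel is nonnegative for a straight curve, but in general it takes both signs.

## 3 Steered FA-HMC Algorithm and Assumptions

The curve consists of $n$ closed loops, which we call petals, followed by a segment. Put
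$$
\nu(s)=\frac{(1-s)^2}{4s},\qquad s_j=\big(\sqrt{j+1}-\sqrt j\big)^2 .
$$
The function $\nu$ decreases on $(0,1]$, and $\nu(s_j)=j$. Define
$$
X_j(s)=s\min\{1,\nu(s)-j\}\quad\text{for }0<s\le s_j,\qquad X_j(s)=0\quad\text{otherwise}.
$$
Petal $j$ leaves the origin along $\big(X_j(s),\sqrt{s^2-X_j(s)^2}\big)$, $0\le s\le s_j$, and reaches $(0,s_j)$. It returns along the mirror image of this arc in the vertical axis.

The curve $B$ traverses petals $0,\dots,n-1$ and then goes straight from $(0,0)$ to $(1,0)$. We take $n=\lceil\sqrt d/\epsilon\rceil$. The curve does not depend on the data.

**Algorithm 1 (Steered FA-HMC).** The inputs are $\theta_0$, the scale $h$ and the number $K$ of leapfrog steps. Set $t_j=j\ell/K$ and $v_j=B_{t_{j+1}}-B_{t_j}$. In round $r$:

1. All clients draw the same standard Gaussian $P\in\mathbb R^{d\times2}$ from the shared seed.
2. Each client starts from $(\hat x_0,\hat P_0)=(\theta_{r-1},P)$ and, for $j=0,\dots,K-1$, computes
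$$
\hat x_{j+1}=\hat x_j+h\hat P_jv_j-\tfrac12h^2|v_j|^2\,\hat g_j,\qquad
\hat P_{j+1}=\hat P_j-\tfrac h2(\hat g_j+\hat g_j')v_j^\top .
$$
Here $\hat g_j$ and $\hat g_j'$ are stochastic gradients of its own loss at $\hat x_j$ and $\hat x_{j+1}$.
3. The server sets $\theta_r=\sum_cw_c\hat x_K^{(c)}$.

By $K=\infty$ we mean that client $c$ returns $\Phi_{f^{(c)}}(\theta_{r-1},P)$.

### 3.1 Assumptions

These are the hypotheses of Theorem 4.1 of Liang et al. (2024), stated for $C^2$ losses.

**Assumption 3.1 (Convexity and smoothness).** $\mu I\preceq\nabla^2f^{(c)}\preceq LI$ for every $c$, with $\mu>0$.

**Assumption 3.2 (Hessian smoothness).** $\|(\nabla^2f^{(c)}(x)-\nabla^2f^{(c)}(y))p\|\le L_H\|x-y\|\,\|p\|_\infty$ for all $c,x,y,p$.

**Assumption 3.3 (Gradient noise).** Given everything computed before it, each stochastic gradient is unbiased and has total variance at most $\sigma_g^2Ld$.

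**Assumption 3.4 (Scale).** $\mathcal W_2^2(\pi_0,\pi)\le Ad$ and $\sum_cw_c\|\nabla f^{(c)}(\theta^*)\|^2\le Ad$.

Let $g^{(c)}=f^{(c)}-f$. The *heterogeneity* $\delta$ is the least number such that:

- $\|\nabla^2g^{(c)}\|_{\rm op}\le\delta$ everywhere, for every $c$;
- $\sum_cw_c\|\nabla g^{(c)}(\theta^*)\|^2\le\delta^2d$;
- if Assumption 3.2 is in force, every $g^{(c)}$ satisfies it with constant $\delta$.

This is not an additional assumption, because $\delta\le\max\{L,\sqrt A,2L_H\}$.

Constants $C$ may change from line to line. They depend only on $\mu,L,A$ and, when Assumption 3.2 is used, on $L_H$. We write $c_0$ for a sufficiently small positive constant of the same kind.

## 4 Theoretical Results

### 4.1 Main Results

**Theorem 4.1 (Two momenta).** Suppose Assumptions 3.1, 3.3 and 3.4 hold. Set

- (a) $\beta(h)=h^4\Lambda^3\delta\sqrt d$ if Assumption 3.2 also holds;
- (b) $\beta(h)=h^3\Lambda^2\sqrt d$ otherwise.

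Let $h$ be the largest number with $h\Lambda^{3/2}\le c_0$ and $\beta(h)\le c_0\epsilon$, and let
$$
K\ge\frac{\Lambda\sqrt d}{c_0\epsilon}+\frac{\Lambda^2\sigma_g^2d}{c_0^2\epsilon^2}\qquad\text{or}\qquad K=\infty .
$$
Then Algorithm 1 satisfies $\mathcal W_2(\pi_R,\pi)\le\epsilon$ for all $R\ge R_\epsilon$, where
$$
\text{(a)}\ \ R_\epsilon=C\Big[\Lambda^4+\Lambda^{5/2}\Big(\frac{\delta^2d}{\epsilon^2}\Big)^{1/4}\Big],\qquad
\text{(b)}\ \ R_\epsilon=C\Big[\Lambda^4+\Lambda^{7/3}\Big(\frac d{\epsilon^2}\Big)^{1/3}\Big].
$$

The number of rounds does not depend on $N$ or $\sigma_g$. In case (a) it is polylogarithmic when $\delta\le\epsilon/\sqrt d$. The saving is paid for in local computation, and we have not optimized $K$.

The next result shows that the second momentum is needed. A *single-momentum sampler* draws a fresh centered Gaussian momentum and then performs a finite list of operations of two kinds:

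- the exact Hamiltonian flow, for any length of time;
- a partial refreshment $p\leftarrow\alpha p+\sqrt{1-\alpha^2}\,\xi$, where $\alpha\in[-1,1]$ and $\xi$ is a fresh centered Gaussian (Horowitz, 1991).

The list may be random. It is common to all clients and does not depend on the losses, positions or momenta. The Gaussians may be correlated across clients. We also count the overdamped Langevin diffusion, and the underdamped diffusion started from a fresh momentum, as single-momentum samplers.

Continuous FA-HMC belongs to this class for every stepsize function, number of local iterations and momentum correlation.

In the lower bounds, a *Gaussian problem* has two clients of equal weight with losses $\frac{\lambda_c}2\|\theta-m_c\|^2$, where $\lambda_c\in[\mu,L]$. The problems we use satisfy Assumptions 3.1–3.4 with $L_H=\sigma_g=0$ and with $A$ depending only on $\mu$ and $L$.

**Theorem 4.2 (One momentum).** Let $L\ge1024\mu$. Suppose each round uses a single-momentum sampler, possibly a different one in every round. For every $R\ge1$ there is a Gaussian problem on which
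$$
\mathcal W_2(\pi_R,\pi)\ge\frac{\sqrt d}{27R}.
$$

One might hope that more momenta or better curves would improve Theorem 4.1 further. Call a local sampler *exact and affine* if, for $F=\frac\lambda2\|\theta-m\|^2$, its output is
$$
m+\phi_\lambda(\theta-m)+Z_\lambda,\qquad Z_\lambda\mid\phi\ \sim\ N\Big(0,\frac{1-\phi_\lambda^2}\lambda I_d\Big). \tag{3}
$$
Here $\phi=(\phi_\lambda)_\lambda$ is a family of possibly random scalars in $[-1,1]$. The joint law of $(\phi_\lambda,Z_\lambda)_\lambda$ does not depend on $\theta$ or on the centers $m$. The law of $Z_\lambda$ in (3) is the one that preserves $e^{-F}$.

We assume nothing about how $\phi_\lambda$ depends on $\lambda$, or about how the noises of different clients are coupled. The class contains:

- the dynamics (1), for any curve and any number of momenta;
- all single-momentum samplers with standard Gaussian momenta;
- exact resampling from the local posterior.

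It does not contain samplers with a Metropolis step.

**Theorem 4.3 (Limit of exact local samplers).** Let $L>\mu$. There are three Gaussian problems with the following property. Suppose the same exact and affine sampler is used in every round, $d/\epsilon^2\ge C$, and $\mathcal W_2(\pi_R,\pi)\le\epsilon$ on all three problems. If $\phi$ is non-random, then
$$
R\ge c_0\Big(\frac d{\epsilon^2}\Big)^{1/4}\log\frac d{\epsilon^2}.
$$
For random $\phi$, the same bound holds with $(d/\epsilon^2)^{1/4}$ replaced by $\min\{(d/\epsilon^2)^{1/4},(d/\epsilon)^{1/3}\}$. In particular, it is unchanged when $\epsilon\ge d^{-1/2}$.

With $K=\infty$, Algorithm 1 uses a sampler in this class with non-random $\phi$. So the worst-case complexity of that class is $(d/\epsilon^2)^{1/4}$ up to logarithmic factors.

### 4.2 Convergence Behaviour of Steered FA-HMC

By (2), a client's position at time $t$ is close to
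$$
\theta+hPB_t-\tfrac12h^2|B_t|^2\nabla F(\theta).
$$
Client drift arises because gradients are evaluated at these points, which depend on the client. However, the *law* of this point depends on $t$ only through the radius $|B_t|$. The petals are designed so that, at every radius except the smallest, the positive and negative weights in (2) cancel exactly.

**Lemma 4.4 (Radial cancellation).** The curve satisfies $|B_t|\le1$ and $\ell\le7+6\log n$. There is a probability measure $\mathsf m$ on $[0,1/n]$ such that, for every continuous $\chi$,
$$
\int_0^\ell k(\ell,t)\,\chi(|B_t|)\,dt=\frac12\int\chi\,d\mathsf m .
$$

On average, each client therefore moves as though it had evaluated its gradient at the server's position. The identity holds for every $\chi$, so we never need to Taylor-expand in the drift $h^2\nabla F(\theta)$. This matters because Assumption 3.4 allows a single coordinate of that drift to be of order $h^2\sqrt d\gg1$.

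The resulting one-round estimate is as follows.

**Theorem 4.5 (One round).** Suppose Assumptions 3.1 and 3.4 hold and $h\Lambda^{3/2}\le c_0$, and define $\beta$ as in Theorem 4.1. Let $(\theta,Y)$ be square integrable and independent of $P$, with $Y\sim\pi$. Put $D=\theta-Y$ and $V=\max\{\|D\|_{L^2},\epsilon\}$. Then
$$
\sum_cw_c\Phi_{f^{(c)}}(\theta,P)-\Phi_f(Y,P)=\Big(I-\frac{h^2}2\bar H\Big)D+\mathcal M+\mathcal E,
$$
where $\bar H$ is a function of $(\theta,Y)$ with $\mu I\preceq\bar H\preceq LI$, $\ \mathbb E[\mathcal M\mid\theta,Y]=0$, and
$$
h^{-1}\|\mathcal M\|_{L^2}+h^{-2}\|\mathcal E\|_{L^2}\le C\big(h\Lambda^{3/2}V+\beta(h)\big).
$$

## 5 Example: Gaussian Clients

We illustrate the mechanism by an exact calculation. For a sampler of the form (3) with non-random $\phi$, the fixed point of the averaged mean is
$$
\frac{\sum_cw_c(1-\phi_{\lambda_c})m_c}{\sum_cw_c(1-\phi_{\lambda_c})}.
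$$
This equals $\theta^*$ if $1-\phi_\lambda$ is proportional to $\lambda$.

HMC has $\phi_\lambda=\cos(h\sqrt\lambda)=1-\lambda h^2/2+\lambda^2h^4/24-\cdots$. Mixing integration times cannot remove the nonlinearity in $\lambda$, because
$$
4(1-\cos x)-(1-\cos2x)=2(1-\cos x)^2\ge0 .
$$
A client with four times the curvature never receives more than four times the weight. This inequality drives Theorem 4.2.

Now steer along the polygon $(0,0)\to(0,\frac12)\to(-\frac13,\frac12)\to(-\frac13,0)\to(1,0)$. With $(a,b,e)=h\sqrt\lambda\,(\frac13,\frac12,\frac43)$, composing the four rotations gives
$$
\phi_\lambda=(\cos a\cos^2b+\sin^2b)\cos e+\sin a\cos b\sin e=1-\frac{\lambda h^2}2+O(\lambda^3h^6).
$$
The $\lambda^2$ term has vanished. So four HMC trajectories that alternate between two stored momenta reduce the error in the mean from $O(h^2)$ to $O(h^4)$. The petals extend this cancellation from quadratic losses to general ones.

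## 6 Conclusions and Future Work

For federated averaging of exact local samplers, the exponent of $d/\epsilon^2$ is $1/2$ with one momentum and $1/4$ with two. No time-homogeneous sampler of the form (3) has a better dimension exponent.

Three questions remain open:

- Does Algorithm 1 attain exponent $1/4$ without Hessian smoothness?
- Can curves that change from round to round beat $1/4$? Theorem 4.3 does not cover them.
- How much of the gain survives when the clients use private momenta?

---

# Supplementary Material

Section A discusses related work, and Section B states three lemmas. Sections C and D prove Theorems 4.1 and 4.5, and Section E proves the lemmas. Sections F and G prove the lower bounds.

## A Related Work

**Federated optimization.** Karimireddy et al. (2020) correct client drift with control variates. Charles and Konečný (2020) show that, on quadratics, local updates solve a distorted problem; the fixed point in Section 5 is of this kind. Glasgow et al. (2022) prove sharp lower bounds for Federated Averaging. Mangold et al. (2024) reduce its bias by extrapolating between stepsizes.

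**Federated sampling.** Deng et al. (2021) introduced federated averaging of Langevin dynamics. Plassier et al. (2023) added control variates and proved a heterogeneity lower bound. The closest works are Liang et al. (2024, 2026), discussed in Section 1. Using two Gaussian clients of different curvature as a hard instance follows Liang et al. (2024).

**Single-device sampling.** Chen et al. (2026) obtain $\widetilde O(d^{1/4}\epsilon^{-1/2})$ gradient queries without Hessian smoothness, and point to other methods with better guarantees. A server can simulate such methods using one round per gradient, so we claim no record for unrestricted protocols. They also obtain a $d^{1/3}$ obstruction from randomness shared by all coordinates. A similar effect appears in Step 2 of Section G.

**Techniques.** The invariance of (1) is an instance of the skew-symmetric dynamics of Ma et al. (2015). Composing rotations to control their dependence on an unknown frequency is the idea of composite pulses in magnetic resonance (Levitt, 1986). Representing friction by random velocity flips goes back to Kac (1974). Splitting a local error into a mean and a centered part is standard mean-square analysis (Milstein and Tretyakov, 2004).

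## B Preliminary Lemmas

By Lemma 4.4, $|k|\le2$ and $\ell\le13\Lambda$. Hence $\int_0^t|k(t,u)|\,du\le C\Lambda$.

We also use the standard bounds
$$
\|\xi\|_{L^4}\le C\sigma\sqrt d,\qquad \big\|\,\|\xi\|_\infty\big\|_{L^4}\le C\sigma\sqrt\Lambda \tag{4}
$$
for a centered Gaussian vector $\xi\in\mathbb R^d$ whose coordinates have variance at most $\sigma^2$.

**Lemma B.1 (Second differences).** If $F$ satisfies Assumption 3.2, then for all $x,u,v$,
$$
\|\nabla F(x+u+v)-\nabla F(x+u)-\nabla F(x+v)+\nabla F(x)\|\le L_H\|u\|\,\|v\|_\infty, \tag{5}
$$
$$
\|\nabla^2F(x+v)-\nabla^2F(x)\|_{\rm op}\le L_H\|v\|_\infty. \tag{6}
$$

**Lemma B.2 (Stationary path).** Suppose Assumption 3.1 holds. Let $Y\sim\pi$ be independent of $P$, and let $y_t$ solve (1) for $f$ from $(Y,P)$. Put $q_t=y_t-Y-hPB_t$. Then
$$
\|Y-\theta^*\|_{L^2}\le C\sqrt d,\qquad\|q_t\|_{L^2}\le Ch^2\Lambda\sqrt d .
$$
Moreover, $q_t=q_t'+q_t''$, where $\|q_t'\|_\infty\le Ch^2\Lambda^{3/2}$ surely and $\|q_t''\|_{L^2}\le Ch^2\Lambda\epsilon$.

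**Lemma B.3 (Leapfrog error).** Suppose Assumptions 3.1 and 3.3 hold and $h\Lambda\le c_0$. A client with loss $F$ that starts from a square integrable $\theta$ satisfies
$$
\|\hat x_K-\Phi_F(\theta,P)\|_{L^2}\le Ch^2\Lambda\Big(\frac{\sqrt d+\|\nabla F(\theta)\|_{L^2}}K+\sigma_g\sqrt{\frac dK}\Big).
$$

## C Proof of Theorem 4.1

Couple $\theta_0$ optimally with $Y_0\sim\pi$. Let $Y_r=\Phi_f(Y_{r-1},P)$, using the momenta of round $r$. Then $Y_r\sim\pi$ for all $r$. Put $\mathsf D_r=\|\theta_r-Y_r\|_{L^2}$, fix $r$, and let $V=\max\{\mathsf D_r,\epsilon\}$.

By Assumption 3.4 and Lemma B.2,
$$
\sum_cw_c\|\nabla f^{(c)}(\theta_r)\|_{L^2}\le C(\sqrt d+V).
$$
Lemma B.3 and the choice of $K$ therefore bound the averaged leapfrog error by $Cc_0h^2V$ in $L^2$.

Theorem 4.5 and the choice of $h$ give $\|\mathcal M\|_{L^2}\le Cc_0hV$ and $\|\mathcal E\|_{L^2}\le Cc_0h^2V$. These constants $C$ do not depend on $c_0$ once it is small. Since $\mathcal M$ is orthogonal in $L^2$ to $(I-h^2\bar H/2)D$,
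$$
\mathsf D_{r+1}\le\Big[\big((1-\mu h^2/2)^2+Cc_0^2h^2\big)^{1/2}+Cc_0h^2\Big]V\le\Big(1-\frac{\mu h^2}4\Big)\max\{\mathsf D_r,\epsilon\}
$$
for small $c_0$. By induction,
$$
\mathcal W_2(\pi_R,\pi)\le\mathsf D_R\le\max\big\{e^{-\mu h^2R/4}\sqrt{Ad},\ \epsilon\big\}.
$$
So $R\ge C\Lambda/h^2$ rounds suffice. Finally,
$$
h^{-2}\le C\big[\Lambda^3+\Lambda^{3/2}(\delta\sqrt d/\epsilon)^{1/2}\big]\ \text{ in case (a)},\qquad
h^{-2}\le C\big[\Lambda^3+\Lambda^{4/3}(\sqrt d/\epsilon)^{2/3}\big]\ \text{ in case (b)}.\qquad\blacksquare
$$

## D Proof of Theorem 4.5

Write $\mathbb E'$ for expectation given $(\theta,Y)$. Fix a client and drop its index, so that $F=f^{(c)}$ and $g=F-f$. Let $x_t$ solve (1) for $F$ from $(\theta,P)$. Write the path of Lemma B.2 as $y_t=z_t+q_t$, where $z_t=Y+hPB_t$. Define
$$
\Delta_t=x_t-y_t,\qquad G_t=\nabla F(x_t)-\nabla F(y_t),\qquad a_t=-\tfrac12h^2|B_t|^2\nabla g(Y),
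$$
$$
S=\|\nabla g(Y)\|_{L^2}+\delta\sqrt d,\qquad W=V+h^2S .
$$
Then $\|D+a_t\|_{L^2}\le W$. Since $\|\nabla g(Y)\|\le\|\nabla g(\theta^*)\|+\delta\|Y-\theta^*\|$,
$$
\sum_cw_cS^{(c)}\le C\delta\sqrt d. \tag{7}
$$
We use $h\Lambda\le1$ and $\delta\le C$ without further comment.

**Step 1: a first bound.** Subtracting the two copies of (2) gives
$$
\Delta_t-D-a_t=-h^2\int_0^tk(t,u)\big[G_u+\nabla g(y_u)-\nabla g(Y)\big]du. \tag{8}
$$
We have $\|G_u\|\le L\|\Delta_u\|$, and Lemma B.2 gives $\|y_u-Y\|_{L^2}\le Ch\sqrt d$. So the right side of (8) has $L^2$ norm at most $Ch^2\Lambda(\sup_u\|\Delta_u\|_{L^2}+hS)$.

The supremum is finite because (1) has a globally Lipschitz vector field. Since $h^2\Lambda$ is small, we can absorb it and obtain
$$
\|\Delta_t\|_{L^2}\le CW,\qquad\|\Delta_t-D-a_t\|_{L^2}\le C(h^2\Lambda W+h^3\Lambda S). \tag{9}
$$

**Step 2: the radial part of $G_t$.** Let $o_t=0$ in case (a), and $o_t=-\frac12h^2|B_t|^2\nabla f(Y)$ in case (b). Define
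$$
U_t=\nabla F(z_t+o_t+D+a_t)-\nabla F(z_t+o_t).
$$
Given $(\theta,Y)$, we have $PB_t\sim N(0,|B_t|^2I_d)$. Also, $a_t$ and $o_t$ depend on $t$ only through $|B_t|$. Hence
$$
\mathbb E'U_t=H(|B_t|)(D+a_t),\qquad H(|B_t|):=\int_0^1\mathbb E'\,\nabla^2F\big(z_t+o_t+v(D+a_t)\big)\,dv .
$$
The matrix $H(s)$ is a function of $(s,\theta,Y)$. It is continuous in $s$ and satisfies $\mu I\preceq H(s)\preceq LI$.

The next two steps give a decomposition
$$
G_t=H(|B_t|)(D+a_t)+M_t+E_t,\qquad\mathbb E'M_t=0. \tag{10}
$$

**Step 3: case (b).** Take $M_t=U_t-\mathbb E'U_t$ and $E_t=G_t-U_t$. By (2),
$$
q_t-o_t=-h^2\int_0^tk(t,u)\big[\nabla f(y_u)-\nabla f(Y)\big]du,
$$
so $\|q_t-o_t\|_{L^2}\le Ch^3\Lambda\sqrt d$. By smoothness,
$$
\|U_t\|\le L\|D+a_t\|,\qquad \|E_t\|\le2L\|q_t-o_t\|+L\|\Delta_t-D-a_t\|.
$$
With (9), this gives
$$
\|M_t\|_{L^2}\le CW,\qquad\|E_t\|_{L^2}\le C\big(h^2\Lambda W+h^3\Lambda(S+\sqrt d)\big). \tag{11}
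$$

**Step 4: case (a).** Write $\Delta_t=D+a_t+b_t+e_t$, where
$$
b_t=-h^3\nabla^2g(Y)\,P\int_0^tk(t,u)B_u\,du .
$$
Given $(\theta,Y)$, the vector $b_t$ is a centered Gaussian with coordinate variances at most $Ch^6\Lambda^2\delta^2$. By (4),
$$
\|b_t\|_{L^4}\le Ch\Lambda W,\qquad\big\|\,\|b_t\|_\infty\big\|_{L^4}\le Ch\sqrt\Lambda. \tag{12}
$$
By (8),
$$
e_t=-h^2\int_0^tk(t,u)\big[G_u+\nabla g(y_u)-\nabla g(Y)-h\nabla^2g(Y)PB_u\big]du .
$$
The definition of $\delta$ gives
$$
\|\nabla g(y_u)-\nabla g(Y)-h\nabla^2g(Y)PB_u\|\le\delta\|q_u\|+\delta h^2\|PB_u\|\,\|PB_u\|_\infty .
$$
By Lemma B.2 and (4), the right side has $L^2$ norm at most $Ch^2\Lambda S$. Together with (9), this yields $\|e_t\|_{L^2}\le Ch^2\Lambda^2W$.

We now simplify $G_t=\nabla F(z_t+q_t+\Delta_t)-\nabla F(z_t+q_t)$ in three moves. Each changes it by at most $Ch^2\Lambda^2W$ in $L^2$.

1. *Delete $q_t$ from both arguments.* By smoothness and (5), the change is at most $2L\|q_t''\|+L_H\|q_t'\|_\infty\|\Delta_t\|$. Apply Lemma B.2, (9) and $\epsilon\le W$.
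2. *Delete $e_t$ from $\Delta_t$.* The change is at most $L\|e_t\|$.
3. *Linearize in $b_t$.* Replace $\nabla F(z_t+D+a_t+b_t)$ by $\nabla F(z_t+D+a_t)+\nabla^2F(\theta+a_t)b_t$. Since $z_t+D=\theta+hPB_t$, inequality (6) bounds the change by $L_H(h\|PB_t\|_\infty+\|b_t\|_\infty)\|b_t\|$. Apply (4), (12) and Cauchy–Schwarz.

What remains is $U_t+\nabla^2F(\theta+a_t)b_t$. So (10) holds with
$$
M_t=U_t-\mathbb E'U_t+\nabla^2F(\theta+a_t)b_t .
$$

To bound $M_t$, let $U_t^0=\nabla F(\theta+a_t)-\nabla F(Y)$, which is a function of $(\theta,Y)$. By (5),
$$
\|U_t-U_t^0\|\le L_H\|D+a_t\|\cdot h\|PB_t\|_\infty,
$$
and the two factors are independent. Hence $\|U_t-\mathbb E'U_t\|_{L^2}\le\|U_t-U_t^0\|_{L^2}\le Ch\sqrt\Lambda\,W$. With (12),
$$
\|M_t\|_{L^2}\le Ch\Lambda W,\qquad\|E_t\|_{L^2}\le Ch^2\Lambda^2W. \tag{13}
$$

**Step 5: averaging.** Since $\sum_cw_cg^{(c)}=0$, averaging (8) at $t=\ell$ gives
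$$
\sum_cw_c\Delta_\ell^{(c)}=D-h^2\sum_cw_c\int_0^\ell k(\ell,t)G_t^{(c)}\,dt .
$$
Insert (10). By Lemma 4.4, applied entrywise,
$$
\int_0^\ell k(\ell,t)H(|B_t|)(D+a_t)\,dt=\frac12\Big(\int H\,d\mathsf m\Big)D-\frac{h^2}4\int s^2H(s)\nabla g(Y)\,\mathsf m(ds).
$$
By (7), the client average of the last term has $L^2$ norm at most $Ch^2\sqrt d/n^2\le Ch^2V$. Set
$$
\bar H=\sum_cw_c\int H^{(c)}d\mathsf m,\qquad\mathcal M=-h^2\sum_cw_c\int_0^\ell k(\ell,t)M_t^{(c)}dt,
$$
and let $\mathcal E$ collect the remaining terms. Because $\mathsf m$ is a probability measure, $\mu I\preceq\bar H\preceq LI$.

By (7), (11) and (13),
$$
h^{-1}\|\mathcal M\|_{L^2}+h^{-2}\|\mathcal E\|_{L^2}\le
\begin{cases}
Ch^2\Lambda^3\big(V+h^2\delta\sqrt d\big)&\text{in case (a)},\\[2pt]
C\big(h\Lambda V+h^3\Lambda^2\sqrt d\big)&\text{in case (b)}.
\end{cases}
$$
Both bounds are at most $C(h\Lambda^{3/2}V+\beta(h))$. $\blacksquare$

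## E Proofs of the Lemmas

### E.1 Proof of Lemma 4.4

Petal $j$ stays within radius $s_j\le1/(j+1)$, so $|B_t|\le1$. On each half of the petal, the radius and the polar angle are monotone, and the angle changes by $\pi/2$. Each half therefore has length at most $(1+\pi/2)s_j$. Summing,
$$
\ell\le1+(2+\pi)(1+\log n)\le7+6\log n .
$$

Let $B^1$ be the first coordinate of $B$. Since $B_\ell=(1,0)$,
$$
k(\ell,t)\,dt=dB_t^1-|B_t|\,d|B_t| .
$$
The integral of $\chi(|B|)\,|B|\,d|B|$ depends only on the endpoints, and equals $\int_0^1s\chi(s)\,ds$.

The integral of $\chi(|B|)\,dB^1$ over the final segment is $\int_0^1\chi(s)\,ds$. Over petal $j$ it is $2\int_0^1\chi(s)X_j'(s)\,ds$, because the return half reverses both the sign of $B^1$ and the direction of travel.

By construction,
$$
\sum_{j<n}X_j(s)=s\min\{n,\nu(s)\}=\begin{cases}ns,&s\le s_n,\\ (1-s)^2/4,&s\ge s_n.\end{cases}
$$
Consequently,
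$$
\int_0^\ell k(\ell,t)\chi(|B_t|)\,dt=\int_0^1\chi(s)\Big[1-s+2\sum_{j<n}X_j'(s)\Big]ds=\int_0^{s_n}\chi(s)(1-s+2n)\,ds .
$$
The last density is nonnegative. Taking $\chi=1$ shows that its mass is $\frac12|B_\ell|^2=\frac12$. Since $s_n\le1/n$, twice this density defines $\mathsf m$. $\blacksquare$

### E.2 Proof of Lemma B.1

The vector in (5) equals $\int_0^1[\nabla^2F(x+u+sv)-\nabla^2F(x+sv)]v\,ds$, so Assumption 3.2 gives (5). For (6), replace $u$ by $su$ in (5), divide by $s$, and let $s\downarrow0$. $\blacksquare$

### E.3 Proof of Lemma B.2

We first recall why the score is sub-Gaussian, which is a known fact (see Negrea, 2022). Let $\mathbf e_i$ be a coordinate vector. Smoothness gives $f(y-s\mathbf e_i)\le f(y)-s\,\partial_if(y)+Ls^2/2$. Integrating $e^{-f(y-s\mathbf e_i)}$ over $y$ yields
$$
\mathbb E\,e^{s\partial_if(Y)}\le e^{Ls^2/2}\qquad(s\in\mathbb R).
$$
In particular $\mathbb E\|\nabla f(Y)\|^2\le Ld$. The first claim follows from $\mu\|Y-\theta^*\|\le\|\nabla f(Y)\|$.

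By (2), $q_t=-h^2\int_0^tk(t,u)\nabla f(y_u)\,du$, and each $y_u$ has law $\pi$. Apply Jensen's inequality with weights proportional to $|k(t,u)|$. For every coordinate $i$,
$$
\mathbb E\,e^{sq_{t,i}}\le e^{\tau^2s^2/2},\qquad\tau=2h^2\ell\sqrt L\le Ch^2\Lambda .
$$
Thus $\|q_t\|_{L^2}\le\tau\sqrt d$ and $\mathbb P(|q_{t,i}|>\tau x)\le2e^{-x^2/2}$.

Let $q_t'$ be $q_t$ with every coordinate clipped at $\pm2\tau\sqrt\Lambda$, and let $q_t''=q_t-q_t'$. Then
$$
\mathbb E\|q_t''\|^2\le d\tau^2\int_0^\infty4x\,e^{-(2\sqrt\Lambda+x)^2/2}dx\le4d\tau^2e^{-2\Lambda}\le\tau^2\epsilon^2.\qquad\blacksquare
$$

### E.4 Proof of Lemma B.3

Unrolling Algorithm 1 gives
$$
\hat x_i=\theta+hPB_{t_i}-h^2\sum_{j<i}(\alpha_{ij}\hat g_j+\alpha_{ij}'\hat g_j'),
$$
where $\alpha_{ij}'=\frac12\langle B_{t_i}-B_{t_{j+1}},v_j\rangle$ and $\alpha_{ij}=\alpha_{ij}'+\frac12|v_j|^2$. Both coefficients are at most $2\ell/K$ in absolute value. Their sum is
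$$
\tfrac12|B_{t_i}-B_{t_j}|^2-\tfrac12|B_{t_i}-B_{t_{j+1}}|^2=\int_{t_j}^{t_{j+1}}k(t_i,u)\,du .
$$

For the exact path, conservation of energy and strong convexity give $\|P_t\|_{\rm F}^2\le\|P\|_{\rm F}^2+\|\nabla F(\theta)\|^2/\mu$. Since $h\ell\le C$, the path moves by at most
$$
\Omega=C\big(\|P\|_{\rm F}+\|\nabla F(\theta)\|\big)/K
$$
on each interval $[t_j,t_{j+1}]$.

Now subtract (2) at time $t_i$ from the unrolled formula. The gradient noises are martingale differences, so they contribute at most $Ch^2\ell\sigma_g\sqrt{d/K}$ in $L^2$. Thus $\mathsf e=\max_i\|\hat x_i-x_{t_i}\|_{L^2}$, which is finite, satisfies
$$
\mathsf e\le Ch^2\ell\big(\mathsf e+\|\Omega\|_{L^2}+\sigma_g\sqrt{d/K}\big).
$$
Absorbing $\mathsf e$ proves the lemma. $\blacksquare$

## F Proof of Theorem 4.2

**Step 1: the mean of a single-momentum sampler.** Let $F=\frac{\omega^2}2\|\theta-m\|^2$. We claim that the expected output in round $r$, given the starting point $\theta$, is
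$$
m+\mathbb E[\cos(\omega\tau_r)]\,(\theta-m), \tag{14}
$$
where $\tau_r$ is a real random variable whose law does not depend on $F$.

Condition on the list of operations. The mean of $(x-m,p)$ evolves linearly from $(\theta-m,0)$. A refreshment multiplies the mean momentum by $\alpha$. An independent sign flip with probability $(1-\alpha)/2$ has the same effect, so we may replace every refreshment by such a flip.

A flip reverses the direction of the Hamiltonian flow. Therefore (14) holds with $\tau_r$ equal to the signed sum of the flow times.

For the underdamped diffusion with friction $\gamma$, use flips at Poisson rate $\gamma/2$. For the overdamped diffusion run for time $T$, take $\tau_r\sim N(0,2T)$.

**Step 2: the problems.** For $\omega\in J=[\sqrt\mu,16\sqrt\mu]$, let
$$
f^{(1)}=\tfrac{\omega^2}2\|\theta-4\cdot\mathbf 1\|^2,\qquad f^{(2)}=\tfrac{(2\omega)^2}2\|\theta+\mathbf 1\|^2,\qquad\theta_0=\mathbf 1 .
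$$
Both curvatures lie in $[\mu,1024\mu]$, and $\pi$ has mean zero. By (14), $\mathbb E\theta_r=x_r\mathbf 1$ with $x_0=1$. So $\mathcal W_2(\pi_R,\pi)\ge\sqrt d\,|x_R|$.

Put $\zeta_r=\cos(\omega\tau_r)$. Using $\cos2x=2\cos^2x-1$, we get
$$
x_r=a_rx_{r-1}+b_r,\qquad a_r=\mathbb E\big[\zeta_r^2+\tfrac12\zeta_r-\tfrac12\big],\qquad b_r=\mathbb E(1-\zeta_r)^2 .
$$
We need three facts about this recursion.

(i) We have $0\le1-a_r=\mathbb E[(1-\zeta_r)(\zeta_r+\frac32)]\le\frac52\mathbb E(1-\zeta_r)$. Hence $b_r\ge\frac4{25}(1-a_r)^2$.

(ii) The map $x\mapsto a_rx+b_r$ sends $-1$ to $\frac32-\frac52\mathbb E\zeta_r$, and sends $4$ to $5\mathbb E\zeta_r^2-1$. Both values lie in $[-1,4]$. Hence $x_r\in[-1,4]$ for all $r$.

(iii) The function $a_r(\omega)=\frac12\mathbb E[\cos\omega\tau_r+\cos2\omega\tau_r]$ is continuous and positive definite, with $a_r(0)=1$. Thus $\sum_{i,j=0}^{16}a_r((i-j)\sqrt\mu)\ge0$, which gives $\max_Ja_r\ge-\frac1{16}$.

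**Step 3: the choice of $\omega$.** Let $s\le R$ be the last round for which $\min_Ja_s\le0$. By (iii) and continuity, we can choose $\omega\in J$ with $a_s(\omega)\in[-\frac1{16},0]$.

For this $\omega$, the number $y=(\mathbb E\zeta_s^2)^{1/2}$ satisfies $y^2+y/2\ge a_s+\frac12\ge\frac7{16}$. Hence $y\ge(2\sqrt2-1)/4$. Since $a_s\le0$, fact (ii) gives
$$
x_s\ge4a_s+b_s=5y^2-1>\tfrac1{25}.
$$
If there is no such round, take $s=0$ and any $\omega\in J$. In both cases $x_s\ge\frac1{25}$, and $a_r\in(0,1]$ for all $s<r\le R$.

**Step 4: the remaining rounds.** Let $\Pi_r=\prod_{r<j\le R}a_j$ for $r\ge s$. Then $0<\Pi_r\le1$ and $\sum_{r>s}\Pi_r(1-a_r)=1-\Pi_s$. By (i) and Cauchy–Schwarz,
$$
x_R\ge\frac{\Pi_s}{25}+\frac4{25}\sum_{r>s}\Pi_r^2(1-a_r)^2\ge\frac{\Pi_s+4(1-\Pi_s)^2}{25R}\ge\frac{15}{16}\cdot\frac1{25R}\ge\frac1{27R}.\qquad\blacksquare
$$

## G Proof of Theorem 4.3

Let $\lambda_1=\mu$, $\lambda_2=L$, $\bar\lambda=(L+\mu)/2$ and $\gamma=(L-\mu)/2$. Let $\epsilon'=\epsilon/\sqrt d$, which we may assume is at most $1/2$. For one round, define
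$$
u_i=1-\phi_{\lambda_i}\in[0,2],\qquad\psi_i=\frac{u_i}{\lambda_i},
$$
$$
u=\frac{u_1+u_2}2,\qquad\psi=\frac{\psi_1+\psi_2}2,\qquad e=\frac{\psi_1-\psi_2}2 .
$$
Then $\bar\lambda\psi=u+\gamma e$ and $u/L\le\psi\le u/\mu$.

The three problems have centers $m_1=\sigma\mathbf 1/\lambda_1$ and $m_2=-\sigma\mathbf 1/\lambda_2$, and start at $\theta_0=x_0\mathbf 1$, where
$$
(\sigma,x_0)\in\{(0,0),\ (0,1),\ (1,0)\}.
$$
In all three, $\pi=N(0,I_d/\bar\lambda)$. By (3), $\theta_r=x_r\mathbf 1+\Xi_r$, where $\Xi_0=0$ and
$$
x_r=(1-u)x_{r-1}+\sigma e,\qquad\Xi_r=(1-u)\Xi_{r-1}+\bar Z,\qquad\bar Z=\tfrac12(Z_{\lambda_1}+Z_{\lambda_2}).
$$
Each round uses an independent copy of $(u,e,\bar Z)$. The vector $\Xi_R$ has the same law in all three problems, and it is centered given the coefficients $\phi$ of all rounds.

We show that an accurate mean forces $e$ to be small, and that averaging then loses variance unless $u$ is also small.

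**Step 1: means.** Accuracy implies $|\mathbb Ex_R|\le\epsilon'$. Problem $(0,1)$ therefore gives
$$
|1-\mathbb Eu|^R\le\epsilon', \tag{15}
$$
and in particular $\mathbb Eu>0$. In problem $(1,0)$ we have $\mathbb Ex_r=(1-(1-\mathbb Eu)^r)\,\mathbb Ee/\mathbb Eu$. Hence, in that problem,
$$
|\mathbb Ee|\le2\epsilon'\,\mathbb Eu,\qquad|\mathbb Ex_r|\le4\epsilon'\quad\text{for all }r. \tag{16}
$$

**Step 2: fluctuations of $e$.** In problems $(0,0)$ and $(1,0)$, the $L^2$ norm of $\langle\theta_R,\mathbf 1\rangle/\sqrt d$ is within $\epsilon$ of $\bar\lambda^{-1/2}$. The squares of these two norms differ by $d\,\mathbb Ex_R^2$, with $x_R$ taken from problem $(1,0)$. So $\mathbb Ex_R^2\le C\epsilon/d$.

In that problem, independence of the rounds gives
$$
\operatorname{Var}x_r=\mathbb E(1-u)^2\operatorname{Var}x_{r-1}+\operatorname{Var}(e-u\,\mathbb Ex_{r-1}).
$$
By (16) and $u\le2$, the last term is at least $v:=\frac12\operatorname{Var}e-32\epsilon'^2\,\mathbb Eu$. If $v>0$, then (15) yields
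$$
\operatorname{Var}x_R\ge v\sum_{j<R}(1-\mathbb Eu)^{2j}\ge\frac{3v}{8\,\mathbb Eu}.
$$
So $v\le C(\epsilon/d)\,\mathbb Eu$ in every case. Since $\epsilon'^2\le\epsilon/d$, combining this with (16) gives
$$
\mathbb Ee^2\le C(\epsilon/d)\,\mathbb Eu. \tag{17}
$$

**Step 3: averaging loses variance.** We have $\mathbb E\|\Xi_R\|^2=\mathbb E\|\bar Z\|^2\sum_{j<R}(\mathbb E(1-u)^2)^j$. Accuracy on problem $(0,0)$ requires $\mathbb E\|\Xi_R\|^2\ge(1-C\epsilon')d/\bar\lambda$. Hence
$$
\bar\lambda\,\mathbb E\|\bar Z\|^2/d\ge(1-C\epsilon')\,\mathbb E[u(2-u)]. \tag{18}
$$
For any coupling of the two noises, Minkowski's inequality and Lagrange's identity give
$$
\frac{\mathbb E[\|\bar Z\|^2\mid\phi]}d\le\frac14\Big(\sqrt{\psi_1(2-u_1)}+\sqrt{\psi_2(2-u_2)}\Big)^2=\psi(2-u)-Q,
$$
where
$$
Q=\frac14\Big(\sqrt{\psi_1(2-u_2)}-\sqrt{\psi_2(2-u_1)}\Big)^2 .
$$
Substitute $\bar\lambda\psi=u+\gamma e$ and compare with (18). Using (16), we obtain
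$$
\mathbb EQ\le C\epsilon'\,\mathbb Eu+C\,\mathbb E[|e|u]. \tag{19}
$$

**Step 4: the loss is cubic.** We claim that, pointwise,
$$
u^3\le C(Q+|e|u). \tag{20}
$$
This is clear if $u=0$ or $|e|\ge c_0u^2$.

Otherwise, consider the two square roots in $Q$. Their squares differ by $4e-2\gamma(\psi^2-e^2)$, and the square of their sum is at most $8\psi$. For small $c_0$, the bound $|e|<c_0u^2$ gives $|e|\le\psi/2$ and $4|e|\le\gamma\psi^2/2$. Therefore
$$
Q\ge\frac{(\gamma\psi^2)^2}{32\psi}\ge\frac{\gamma^2u^3}{32L^3},
$$
which proves (20).

**Step 5: conclusion.** By (19) and (20),
$$
\mathbb Eu^3\le C\epsilon'\,\mathbb Eu+C\,\mathbb E[|e|u].
$$
If $\phi$ is non-random, (16) gives $|e|\le2\epsilon'u$. Hence $u\le C\sqrt{\epsilon'}$.

In general, put $t=(\mathbb Eu^3)^{1/3}$, so that $\mathbb Eu\le t$ and $\mathbb Eu^2\le t^2$. Cauchy–Schwarz and (17) give $t^3\le C\epsilon't+C(\epsilon/d)^{1/2}t^{3/2}$. Hence
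$$
\mathbb Eu\le C\max\{\sqrt{\epsilon'},\ (\epsilon/d)^{1/3}\}.
$$
Since $\epsilon/d\le\epsilon'$, in both cases $\mathbb Eu\le1/2$ once $d/\epsilon^2$ is large enough. Then (15) implies
$$
R\ge\frac{\log(1/\epsilon')}{2\,\mathbb Eu},
$$
and both statements follow. $\blacksquare$
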